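\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\area}{area}
\newcommand{\eps}{\varepsilon}
\newcommand{\nr}[1]{\|#1\|}
\newcommand{\bigo}{{\mathcal O}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title[Lower bounds for eigenvalue extrapolation]{Lower bounds for residual-ratio extrapolation of the power method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nigam and Pollock extrapolate the power method using a ratio of residual norms, and obtain superlinear convergence from initial vectors with two eigencomponents. We show that in the worst case the acceleration is lost, for both their simple and their augmented method. The setting is a symmetric positive definite matrix with $r=\lambda_2/\lambda_1\in[1/2,1)$, and extrapolation begun sufficiently near the dominant eigenvector. The relative residual after $k$ steps is then at most $2r^k$. For each $r\ge0.9$ we give an explicit problem of order $n$ on which it is at least $c\,(1+(1-r)k)^{-3}r^k$, with $c$ an absolute constant, as long as $(k+1)(1+(1-r)k)\le n-1$. The worst-case iteration count therefore agrees to leading order with that of the power method. The proof rests on an inequality valid for arbitrary nonnegative momentum parameters. We also show that a sufficiently small splitting of a double second eigenvalue destroys superlinear convergence. For $\diag(1,r,r-\Delta)$ and any initial vector with three nonzero components, extrapolation begun after sufficiently many power iterations converges only linearly, with factor $r-\bigo(\Delta)$.
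\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
For a symmetric positive definite matrix, the power method reduces the eigenvector error by about $r=\lambda_2/\lambda_1$ per step. If the gap $g=1-r$ is small, a relative tolerance $\tau$ costs about $g^{-1}\log(1/\tau)$ matrix-vector products. Nigam and Pollock \cite{NP} proposed an inexpensive remedy, in which the last two updates are combined with a weight given by the ratio of the last two residual norms. For an initial vector in the span of the first two eigenvectors, with $r>1/2$ and enough preliminary power iterations, \cite[Theorem 1]{NP} shows that the $k$th extrapolation parameter is close to $-r^k$ and that the error decays like $r^{k(k+1)/2}$. Their experiments show large savings for general initial vectors as well, both for this simple method and for an augmented variant.

Here we ask how much of this acceleration a general theorem could guarantee. We give two answers. Each applies to both methods, in exact arithmetic, once the preliminary power iterations have made the error small.

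First, the worst-case cost is that of the power method, including the leading constant. For $r\ge0.9$, theorem \ref{thm:worst} exhibits a diagonal matrix, of order about $g^{-1}\log^2(1/\tau)$, and an initial vector for which the number of iterations is
\[
\frac{\log(1/\tau)-\bigo(\log\log(1/\tau))}{\log(1/r)}\qquad(\tau\to0),
\]
uniformly in $r$. Theorem \ref{thm:general} gives the matching upper bound, and a lower bound for any spectrum in terms of the eigencomponents present in the initial vector.

Second, the hypothesis of two eigencomponents cannot be relaxed to three. By theorem \ref{thm:split}, if the subdominant eigenvalues lie in a sufficiently short interval and two distinct ones are present in the initial vector, then the extrapolation parameter eventually stays near $-r$, and the residual ratio near $r$.

The residual ratio has been used in several settings. It appears as a momentum weight in Nguyen, Fernandez, Freund and Peraire \cite{NFFP} and in Mitchell, Ye and De Sterck \cite{MYD}, in both cases with restarts. Related extrapolations have been applied to the Arnoldi method \cite{PS} and to inverse-free Krylov methods \cite{BP}. A different recurrence, the power iteration with momentum, reduces the dependence on the gap to $g^{-1/2}$ when $\lambda_2$ is known \cite{DHMRX}. Austin, Pollock and Zhu \cite{APZ} estimate its parameter from residual ratios; see also \cite{BMP}.

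We know of no earlier lower bound specific to the methods of \cite{NP}. Bounds for all methods based on matrix-vector products, such as \cite{SER}, have the order $g^{-1/2}$. The non-acceleration theorem of Goujaud, Taylor and Dieuleveut \cite{GTD} concerns the heavy ball method with fixed parameters, and needs nonquadratic objectives. Closest to our argument is the familiar fact that a fixed momentum $b$ which is too large gives oscillatory convergence with factor $\sqrt{rb}$; see O'Donoghue and Cand\`es \cite{OC}. Theorem \ref{thm:area} is a counterpart of this fact for parameters that vary and depend on the iterates. It combines the commutator form of the Christoffel--Darboux formula \cite{Simon} with Hilbert's inequality \cite{MV}. The underlying idea, that the solution of a three-term recurrence cannot be small on a whole spectral interval, is known in spectral theory from Carmona's formula \cite{Carmona}.

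Subsection \ref{subsec:alg} states the methods and assumptions, and section \ref{sec:ideal} explains the obstruction in an idealized case. Section \ref{sec:area} proves the inequality for arbitrary parameters, which section \ref{sec:analysis} applies to the two methods. The worst-case example is in section \ref{sec:examples}, and the split eigenvalue is treated in section \ref{sec:split}.

\subsection{Extrapolation algorithms}\label{subsec:alg}
We use the Euclidean inner product and norm. Algorithms 2 and 3 of \cite{NP} are stated together below, indexed so that extrapolation begins at $k=1$, and with the stopping test omitted.

\begin{algorithm}[Simple and augmented extrapolation]\label{alg:main}
Choose a vector $u$, an integer $m\ge1$ and, for the augmented method, $\eta\ge1$. Set $x_{-1}=A^{m-1}u/\nr{A^{m-1}u}$ and $\gamma_{-1}=\gamma_0=0$. For $k=-1,0,1,\ldots$, set
\begin{align*}
x_k^\gamma&=(1-\gamma_k)x_k+\gamma_kx_{k-1}, & u_{k+1}&=Ax_k^\gamma,\\
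h_{k+1}&=\nr{u_{k+1}}, & x_{k+1}&=h_{k+1}^{-1}u_{k+1},\\
\nu_k&=(u_{k+1},x_k^\gamma)/(x_k^\gamma,x_k^\gamma), & d_{k+1}&=u_{k+1}-\nu_kx_k^\gamma .
\end{align*}
For $k\ge1$ the simple and the augmented method use, respectively,
\[
\gamma_k=-\frac{\nr{d_k}}{\nr{d_{k-1}}},\qquad
\gamma_k=-\left(\frac{\nr{d_k}^2+p_k^2}{\nr{d_{k-1}}^2+\eta^2p_{k-1}^2}\right)^{1/2},
\]
where $p_k=(Ax_k,x_k)-h_k$.
\end{algorithm}

The iterates $x_k$ are unchanged when $A$ is multiplied by a positive scalar. We assume throughout that $A$ is symmetric, with eigenvalues
\[
1=\lambda_1>\lambda_2=r\ge\lambda_3\ge\dots\ge\lambda_n\ge a>0,\qquad r\ge1/2,\qquad g=1-r.
\]
Let $\varphi$ be a unit dominant eigenvector, and assume $(u,\varphi)>0$. Let $R$ be the restriction of $A$ to $\varphi^\perp$, and write
\[
x_k=\xi_k(\varphi+e_k),\qquad e_k\perp\varphi .
\]
Our hypothesis on the starting point is
\begin{equation}\label{eq:local}
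0<\nr{e_0}\le(ag/\eta)^{C_0},
\end{equation}
where $C_0$ is an absolute constant fixed in lemma \ref{lem:reduce}, and $\eta=1$ for the simple method. As $x_0$ is a multiple of $A^mu$, this holds for all sufficiently large $m$, unless $u$ is already a multiple of $\varphi$.

\section{Motivation: a rotating residual}\label{sec:ideal}
The normalizations in alg.~\ref{alg:main} can be absorbed into the parameter. Put
\[
\zeta_k=(x_k^\gamma,\varphi)=(1-\gamma_k)\xi_k+\gamma_k\xi_{k-1},\qquad b_k=-\gamma_k\xi_{k-1}/\zeta_k .
\]
As long as the $\zeta_k$ are positive, so are the $\xi_k$, and
\[
x_k^\gamma=\zeta_k\big(\varphi+(1+b_k)e_k-b_ke_{k-1}\big)=\zeta_k(\varphi+R^{-1}e_{k+1}).
\]
Hence the vectors $z_k=(R^{-1}-I)e_k$, $k\ge0$, satisfy exactly
\begin{equation}\label{eq:rec}
z_1=Rz_0,\qquad z_{k+1}=R\big((1+b_k)z_k-b_kz_{k-1}\big),\quad k\ge1.
\end{equation}
We always take $b_0=0$. For nonzero iterates let
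\[
w_k=z_k/\nr{z_k},\qquad \rho_k=\nr{z_k}/\nr{z_{k-1}},
\]
and let $\theta_k\in[0,\pi]$ be the angle between $w_k$ and $w_{k-1}$. To first order $z_k$ is $-d_k$, so the idealized form of the simple method is $b_k=\rho_k$.

Consider this rule with $R=rI$. If all the $z_k$ are parallel, then $\rho_{k+1}=r\rho_k$, which is the superlinear convergence found in \cite{NP}. Suppose instead that $z_0$ and $z_1$ could be chosen independently. Write $\area(v,v')$ for the area of the parallelogram spanned by $v$ and $v'$. Each step multiplies this area by $rb_k$, and the product of the $b_k$ telescopes:
\[
\nr{z_k}\nr{z_{k-1}}\ge\area(z_k,z_{k-1})=r^{k-1}\frac{\nr{z_{k-1}}}{\nr{z_0}}\area(z_1,z_0).
\]
The factor $\nr{z_{k-1}}$ cancels, and $z_k$ decays no faster than $r^k$. This rate is attained by the rotating solution
\begin{equation}\label{eq:rotate}
z_k=r^k(\cos k\theta_*,\sin k\theta_*),\qquad \theta_*=\arccos\frac{1+r}{2}.
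\end{equation}

In the actual method $z_1=Rz_0$, so area arises only from differences between eigenvalues. Those differences could also cancel it later. We will show that this cannot happen while many eigenvalues are present, and that two close eigenvalues can drive the iteration to a neighborhood of \eqref{eq:rotate}.

\section{A lower bound for arbitrary parameters}\label{sec:area}
In this section $z_k$ is any solution of \eqref{eq:rec} with $z_0\ne0$ and $b_k\ge0$, however the $b_k$ are chosen. Write $v\wedge v'=vv'^T-v'v^T$. For $k\ge1$ define
\begin{equation}\label{eq:M}
M_k=\sum_{\substack{0\le j<k\\ k-j\text{ odd}}}(1+b_j)\,b_{j+1}\cdots b_{k-1}\;z_{k,j}z_{k,j}^T,\qquad z_{k,j}=R^{(k-1-j)/2}z_j ,
\end{equation}
with empty products equal to one. The sum has $\lceil k/2\rceil$ positive semidefinite terms. It satisfies the Christoffel--Darboux identity
\begin{equation}\label{eq:CD}
RM_k-M_kR=z_k\wedge z_{k-1}.
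\end{equation}
Indeed, $Rzz^T-zz^TR=Rz\wedge z$, which gives the cases $k=1,2$. For $k\ge2$, two applications of \eqref{eq:rec} give
\begin{align*}
z_{k+1}\wedge z_k&=(1+b_k)Rz_k\wedge z_k+b_k\,z_k\wedge Rz_{k-1}\\
&=(1+b_k)Rz_k\wedge z_k+b_kb_{k-1}R(z_{k-1}\wedge z_{k-2})R .
\end{align*}
Since $M_{k+1}=(1+b_k)z_kz_k^T+b_kb_{k-1}RM_{k-1}R$, the identity follows by induction.

Now suppose $R$ has unit eigenvectors $\psi_1,\dots,\psi_N$, with eigenvalues $t_1,\dots,t_N$, such that for some positive $s,\delta,\kappa$,
\begin{equation}\label{eq:spread}
t_i\ge s,\qquad |t_i-t_j|\ge\delta\quad(i\ne j),\qquad (z_0,\psi_i)\ge\kappa\nr{z_0}.
\end{equation}
The signs of the $\psi_i$ are at our disposal, and nothing is assumed about the other eigencomponents. Montgomery and Vaughan \cite{MV} proved that, for real $t_i$ separated by $\delta$ and complex $v_i$,
\[
\Big|\sum_{i\ne j}\frac{v_i\overline{v_j}}{t_i-t_j}\Big|\le\frac{\pi}{\delta}\sum_i|v_i|^2 .
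\]
Equivalently, the skew-symmetric matrix with off-diagonal entries $(t_i-t_j)^{-1}$ has norm at most $\pi/\delta$.

\begin{theorem}\label{thm:area}
Let \eqref{eq:rec} hold with $b_j\ge0$, and assume \eqref{eq:spread}. Let $1\le k\le2N$ and $\ell=\lceil k/2\rceil$. There is a vector $f=\sum_if_i\psi_i$ with $0\le f_i\le1$ and $\sum_if_i\ge N-\ell$ such that
\begin{equation}\label{eq:test}
\area(z_k,z_{k-1})\ge\frac{\delta}{4\pi}(M_kf,f).
\end{equation}
In particular,
\begin{equation}\label{eq:product}
\nr{z_k}\nr{z_{k-1}}\ge\frac{\delta}{4\pi}(N-\ell)^2\kappa^2s^k\,b_1\cdots b_{k-1}\nr{z_0}^2 .
\end{equation}
\end{theorem}

\begin{proof}
Consider the vectors $y=\sum_iy_i\psi_i$ with $|y_i|\le1$ that are orthogonal to the $\ell$ vectors $z_{k,j}$ in \eqref{eq:M}. They form a nonempty compact convex set. Let $y$ be an extreme point. At most $\ell$ of the $y_i$ lie in $(-1,1)$, since otherwise those coordinates could be moved in two opposite directions while preserving the $\ell$ constraints. Thus $f_i=|y_i|$ satisfies $\sum_if_i\ge N-\ell$, and $M_ky=0$.

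Write $z_k\wedge z_{k-1}=v\wedge v'$ with $v\perp v'$, so that $\nr v\nr{v'}=\area(z_k,z_{k-1})$. Let $v_i,v_i'$ be the components along $\psi_i$. By \eqref{eq:CD},
\[
(M_k\psi_j,\psi_i)=\frac{v_iv_j'-v_i'v_j}{t_i-t_j},\qquad i\ne j.
\]
The diagonal terms of $(M_kf,f)$ and $(M_ky,y)$ agree. Therefore
\[
(M_kf,f)=(M_kf,f)-(M_ky,y)=2\sum_{i\ne j}\frac{(f_if_j-y_iy_j)v_iv_j'}{t_i-t_j}\le\frac{4\pi}{\delta}\nr v\nr{v'},
\]
by two applications of the Montgomery--Vaughan inequality. This is \eqref{eq:test}.

For \eqref{eq:product}, keep only the first term of \eqref{eq:M}. It has $j=0$ for odd $k$ and $j=1$ for even $k$. In both cases its coefficient is at least $b_1\cdots b_{k-1}$, and its vector is $R^{\lfloor k/2\rfloor}z_0$. Finally, $(R^{\lfloor k/2\rfloor}z_0,f)\ge s^{k/2}(N-\ell)\kappa\nr{z_0}$.
\end{proof}

\begin{remark}[Powers of the ratio]\label{rem:power}
Take $b_k=\rho_k^\alpha$ in \eqref{eq:rec}, with $1\le\alpha<2$. With $X_k=\nr{z_k}/\nr{z_0}$, inequality \eqref{eq:product} reads $X_k\ge F_kX_{k-1}^{\alpha-1}$, where $F_k=\delta(N-\lceil k/2\rceil)^2\kappa^2s^k/(4\pi)$. The $F_k$ are nonincreasing, and they are at most one because $(N-1)\delta\le1$ and $N\kappa^2\le1$. By induction,
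\[
X_k\ge F_k^{1/(2-\alpha)},\qquad 1\le k\le2N-2 .
\]
On a dense spectrum, an exponent below two can thus gain only a constant factor in the logarithmic rate. The gradients of Nesterov's method on a strictly convex quadratic also satisfy \eqref{eq:rec}, if the step is fixed and less than the reciprocal of the largest curvature. The case $\alpha=1$ therefore covers the gradient-ratio weight of \cite{MYD,NFFP} when it is used in that method without restarts.
\end{remark}

\section{Analysis of the simple and augmented methods}\label{sec:analysis}
To apply theorem \ref{thm:area} to alg.~\ref{alg:main}, we write
\[
b_k=(1+\eps_k)\rho_k\quad(k\ge1),\qquad\eps_0=0,
\]
and show that the $\eps_k$ are summable. This requires an upper bound on the iterates. Put $q_0=0$ and $q_k=\rho_kw_k-w_{k-1}$. Dividing \eqref{eq:rec} by $\nr{z_k}$ gives
\begin{equation}\label{eq:wq}
\rho_{k+1}w_{k+1}=w_k+q_{k+1}=R\big(w_k+(1+\eps_k)q_k\big).
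\end{equation}
For $k\ge1$ this is the same as
\begin{equation}\label{eq:w}
\rho_{k+1}R^{-1}w_{k+1}=(1+b_k)w_k-(1+\eps_k)w_{k-1}.
\end{equation}
Define $G=(R^{-1}-I)^{-1}$, $\mu=r+2r/(1+r)\in[1,2]$, and
\begin{gather*}
S_k=\frac{\nr{z_k}}{r^k\nr{z_0}},\qquad K_k=(Gq_k,q_k),\\
D_k=\frac{(\rho_k-r)^2}{r}+\rho_k^2\Big((R^{-1}w_k,w_k)-\frac1r\Big).
\end{gather*}
Note that $K_k$ and both terms of $D_k$ are nonnegative.

\begin{lemma}\label{lem:energy}
Let $k\ge1$, let $z_0,\dots,z_k$ be nonzero and satisfy \eqref{eq:rec}, and suppose $\sum_{j<k}|\eps_j|\le g^3/200$. Then $\rho_j\le3/g$ and $K_j\le4/g^3$ for $1\le j\le k$. Moreover, for $0\le i<k$,
\begin{equation}\label{eq:energy}
\mu\log\frac{S_k}{S_i}+K_k+\sum_{j=i+1}^kD_j\le K_i+\frac{2r}{1+r}\log\frac{\rho_{i+1}}{r}+\frac12 .
\end{equation}
In particular,
\begin{equation}\label{eq:energy0}
\mu\log S_k+K_k\le1/2,\qquad S_k\le e^{1/2}.
\end{equation}
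\end{lemma}

\begin{proof}
By \eqref{eq:wq}, $q_{j+1}=(1+\eps_j)Rq_j-(I-R)w_j$, so $\nr{q_{j+1}}\le(1-g/2)\nr{q_j}+1$. Hence $\nr{q_j}\le2/g$, which gives the bounds on $\rho_j$ and $K_j$.

Equation \eqref{eq:wq} also gives $(1+\eps_{j-1})q_{j-1}=q_j+\rho_jG^{-1}w_j$. Evaluating the quadratic form of $G$ on both sides,
\begin{align}
(1+\eps_{j-1})^2K_{j-1}-K_j&=\rho_j^2\big(1+(R^{-1}w_j,w_j)\big)-2\rho_j\cos\theta_j\nonumber\\
&=D_j+\rho_j^2-r+2\rho_j(1-\cos\theta_j).\label{eq:I}
\end{align}
For $1\le j<k$, take norms in \eqref{eq:wq}. Since $w_j+q_j=(1+\rho_j)w_j-w_{j-1}$,
\begin{equation}\label{eq:II}
\rho_{j+1}^2/r^2\le\rho_j^2+2(1+\rho_j)(1-\cos\theta_j)+16|\eps_j|/g^2 .
\end{equation}

We claim that for all $x,y>0$,
\begin{equation}\label{eq:scalar}
\frac{x^2}{1+x}+\frac{xy^2}{(1+x)r^2}-r\ge r\log\frac xr+\frac{2r}{1+r}\log\frac yr .
\end{equation}
By the inequality $v\ge1+\log v$,
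\[
\frac{xy^2}{(1+x)r^2}\ge\frac{r}{1+r}\Big(1+\log\frac xr+2\log\frac yr-\log\frac{1+x}{1+r}\Big).
\]
The left side of the next inequality is convex in $x$, and its tangent at $x=r$ gives
\[
\frac{x^2}{1+x}-\frac{r}{1+r}\log\frac{1+x}{1+r}\ge\frac{rx}{1+r}\ge\frac{r^2}{1+r}\Big(1+\log\frac xr\Big).
\]
Adding the two proves \eqref{eq:scalar}.

Let $l_j=\log(\rho_j/r)$. Use \eqref{eq:II} to eliminate $1-\cos\theta_j$ from \eqref{eq:I}, and apply \eqref{eq:scalar} with $x=\rho_j$, $y=\rho_{j+1}$. For $1\le j<k$ this yields
\[
K_{j-1}-K_j\ge D_j+rl_j+\frac{2r}{1+r}l_{j+1}-\frac{12|\eps_{j-1}|+16|\eps_j|}{g^3}.
\]
For $j=k$, use \eqref{eq:I} and $x^2-r\ge x-r-\frac14\ge r\log(x/r)-\frac14$ to get
\[
K_{k-1}-K_k\ge D_k+rl_k-\frac14-\frac{12|\eps_{k-1}|}{g^3}.
\]
Summing over $i<j\le k$ gives \eqref{eq:energy}, as the terms in $\eps_j$ total at most $28/200$. Taking $i=0$, with $K_0=0$ and $\rho_1\le r$, gives \eqref{eq:energy0}.
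\end{proof}

The next lemma accounts for the normalizations, the Rayleigh quotients and the projections $p_k$.

\begin{lemma}\label{lem:reduce}
There is an absolute constant $C_0$ such that, under \eqref{eq:local}, both methods are defined for all $k$, with $\zeta_k>0$ and $z_k\ne0$, and the following hold.
\begin{enumerate}
\item[(i)] $\sum_k|\eps_k|\le g^3/200$, and $|\eps_k|\le\nr{e_0}\min(1,\rho_k)$ for $k\ge1$.
\item[(ii)] $\rho_1\ge a$, and $\rho_{k+1}\ge a\rho_k/2$ for $k\ge1$.
\item[(iii)] $0.95\le\nr{d_k}/\nr{z_k}\le1.05$ for $k\ge0$. Both $\nr{d_k}/\nr{z_k}$ and $-\gamma_k/\rho_k$ tend to one.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X\lesssim Y$ if $X\le(\eta/(ag))^CY$ for an absolute constant $C$ independent of $C_0$. Note that $\eta/(ag)\ge2$. In this proof set $z_j=z_0$ for $j<0$, and $\rho_j=1$ for $j\le0$.

Assume inductively that $x_0,\dots,x_k$ have been computed, that $\sum_{j<k}|\eps_j|\le g^3/200$, and that
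\[
\zeta_j>0,\qquad|\gamma_j|\le6/g,\qquad\rho_{j+1}\ge a\rho_j/2,\qquad0\le j<k.
\]
This holds for $k=1$, since $\rho_1\ge a$. The estimates below use only these hypotheses, so their constants do not grow with $k$.

Let $0\le j\le k$. Lemma \ref{lem:energy} gives $\nr{z_j}\le2r^j\nr{z_0}\lesssim r^j\nr{e_0}$ and $\nr{z_j}\lesssim\nr{z_{j-1}}$. Also $\nr{e_j}\le\nr{R^{-1}e_j}\le\nr{z_j}/g$, and $0\le1-\xi_j\le\nr{e_j}^2$. It follows that
\begin{equation}\label{eq:zeta}
|\zeta_{j-1}-1|\lesssim\nr{z_{j-2}}^2 .
\end{equation}
For $j\ge2$ this comes from the definition of $\zeta_{j-1}$, and for $j=0,1$ from $\nr{x_{j-1}^\gamma}=1$.

The residual $d_j$ is the component of $(A-I)x_{j-1}^\gamma=-\zeta_{j-1}z_j$ orthogonal to $\varphi+R^{-1}e_j$. Thus $\nr{d_j}/(\zeta_{j-1}\nr{z_j})$ lies between $(1+\nr{R^{-1}e_j}^2)^{-1/2}$ and $1$, and
\begin{equation}\label{eq:dz}
\big|\nr{d_j}/\nr{z_j}-1\big|\lesssim\nr{z_{j-2}}^2 .
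\end{equation}
Next, $h_j=\zeta_{j-1}/\xi_j$ and $0\le1-(Ax_j,x_j)\le\nr{e_j}^2$, so $|p_j|\lesssim\nr{z_{j-2}}^2$. On the other hand,
\[
\nr{z_j}=\rho_j\rho_{j-1}\nr{z_{j-2}}\gtrsim\rho_{j-2}\rho_{j-3}\nr{z_{j-2}}=\nr{z_{j-2}}^2/\nr{z_{j-4}} .
\]
For $C_0$ large, we conclude that $d_j\ne0$ and $\eta|p_j|/\nr{d_j}\lesssim\nr{z_{j-4}}$. For either method, then,
\begin{equation}\label{eq:gam}
|\gamma_j/\rho_j+1|\lesssim\nr{z_{j-5}}^2,\qquad1\le j\le k .
\end{equation}

In particular $|\gamma_k|\le6/g$. Hence \eqref{eq:zeta} holds for $j=k+1$ as well, and $\zeta_k>0$. From $b_j=-\gamma_j\xi_{j-1}/\zeta_j$ we obtain $|\eps_j|\lesssim\nr{z_{j-5}}^2$ for $j\le k$. Since $\rho_k\gtrsim\rho_{k-5}\ge\nr{z_{k-5}}/(2\nr{z_0})$, it follows that
\[
\sum_{j\le k}|\eps_j|\lesssim\nr{e_0}^2,\qquad|\eps_k|\lesssim\nr{e_0}^2\rho_k .
\]
For $C_0$ large these imply (i) up to index $k$. Then \eqref{eq:w} gives $\rho_{k+1}\ge a(b_k-\eps_k)\ge a\rho_k/2$, which closes the induction. Part (iii) follows from \eqref{eq:dz} and \eqref{eq:gam}.
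\end{proof}

By (i), the $b_k$ are positive for $k\ge1$, and their products nearly telescope:
\begin{equation}\label{eq:tele}
0.99\,\frac{\nr{z_k}}{\nr{z_j}}\le b_{j+1}\cdots b_k\le1.01\,\frac{\nr{z_k}}{\nr{z_j}},\qquad0\le j\le k .
\end{equation}

\begin{theorem}\label{thm:general}
Under \eqref{eq:local}, both methods satisfy $\nr{d_k}\le2r^k\nr{d_0}$ for all $k\ge0$. If also \eqref{eq:spread} holds, then both satisfy
\[
\nr{d_k}\ge\frac{\delta\kappa^2}{15}\big(N-\lceil k/2\rceil\big)^2s^k\nr{d_0},\qquad1\le k\le2N .
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{eq:energy0} and lemma \ref{lem:reduce}(iii), since $1.05e^{1/2}/0.95<2$. For the lower bound, insert \eqref{eq:tele} in \eqref{eq:product} and cancel $\nr{z_{k-1}}$. Then use lemma \ref{lem:reduce}(iii) and $0.99\cdot0.95/(1.05\cdot4\pi)>1/15$.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Example 1: The worst case}
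A direct use of theorem \ref{thm:general} loses powers of $g$ in the constant. Keeping about $g^{-1/2}$ terms of \eqref{eq:M} gives a bound that is uniform in the gap.

\begin{theorem}\label{thm:worst}
There are absolute constants $c,C>0$ with the following property. Let $0<g\le1/10$, $L=n-1$, $a=4/5$, and
\[
A=\diag\Big(1,\ r,\ r-\frac gL,\ \dots,\ r-\frac{(L-1)g}{L}\Big).
\]
Choose $u$ so that $x_0$ is a positive multiple of $(1,\sigma,\dots,\sigma)$, for any $\sigma>0$ small enough that \eqref{eq:local} holds. Then both methods satisfy
\begin{equation}\label{eq:worst}
\frac{c\,r^k}{(1+gk)^3}\le\frac{\nr{d_k}}{\nr{d_0}}\le2r^k\qquad\text{whenever }(k+1)(1+gk)\le L .
\end{equation}
Let $0<\tau<1$ and $T=\log(1/\tau)$. If $L\ge(1+T/g)(1+T)$, the first $k$ with $\nr{d_k}\le\tau\nr{d_0}$ satisfies
\begin{equation}\label{eq:count}
T-3\log(1+T)-C\le k\log(1/r)\le T+1 .
\end{equation}
\end{theorem}

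\begin{proof}
The upper bound in \eqref{eq:worst} is part of theorem \ref{thm:general}. By lemma \ref{lem:reduce}(iii), it remains to bound $S_k$ from below. The eigenvalues of $R$ lie in $[1-2g,1-g]$, and those of $G^{-1}=R^{-1}-I$ lie in $[g,5g/2]$. So each of the $L$ components of $z_0$ in $\varphi^\perp$ is at least $2\nr{z_0}/(5\sqrt L)$.

Let $J=\lfloor g^{-1/2}/3\rfloor\ge1$. We first show that, componentwise,
\begin{equation}\label{eq:early}
z_0\ge z_1\ge\dots\ge z_J\ge z_0/2 .
\end{equation}
Suppose this holds up to index $j<J$. Iterating $z_j-z_{j+1}=(I-R)z_j+b_jR(z_{j-1}-z_j)$ gives
\[
z_j-z_{j+1}=\sum_{i=0}^jb_{i+1}\cdots b_j\,R^{j-i}(I-R)z_i .
\]
Each product is at most $2$, by \eqref{eq:tele} and the inductive hypothesis. Hence $0\le z_j-z_{j+1}\le4g(j+1)z_0$. Summing these bounds gives $z_0-z_{j+1}\le2gJ(J+1)z_0\le z_0/2$. This proves \eqref{eq:early}, and with it \eqref{eq:worst} for $k\le J$.

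Now let $k>J$. Apply theorem \ref{thm:area} to the $N=\lceil L/(1+gk)\rceil$ largest eigenvalues of $R$, with $\delta=g/L$ and $s=r-g/(1+gk)$. Since $N\ge k+1$, we have $N-\lceil k/2\rceil\ge N/2$. Also $s/r=1-x$ with $x\le1/9$ and $kx\le10/9$, so $s^k\ge e^{-3}r^k$.

At least $(J+1)/3\ge1/(9\sqrt g)$ terms of \eqref{eq:M} have $j\le J$. For each of them, \eqref{eq:tele} and \eqref{eq:early} give
\[
b_{j+1}\cdots b_{k-1}\ge0.99\,\frac{\nr{z_{k-1}}}{\nr{z_0}},\qquad
(z_{k,j},f)\ge\frac{s^{k/2}N\nr{z_0}}{10\sqrt L}.
\]
The left side of \eqref{eq:test} is $\nr{z_k}\nr{z_{k-1}}\sin\theta_k$. Therefore, for an absolute $c_1>0$,
\begin{equation}\label{eq:Ssin}
S_k\sin\theta_k\ge c_1\sqrt g\,(N/L)^2\ge c_1\sqrt g\,(1+gk)^{-2}.
\end{equation}

The distance from $w_{k-1}$ to the line through $w_k$ is $\sin\theta_k$, so $\sin\theta_k\le\nr{q_k}$. By \eqref{eq:energy0},
\[
\sin^2\theta_k\le\tfrac52gK_k\le\tfrac52g\big(\tfrac12-\mu\log S_k\big)\le C_1gS_k^{-2/3},
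\]
with $C_1$ absolute. Substitution in \eqref{eq:Ssin} gives $S_k^{2/3}\ge c_1C_1^{-1/2}(1+gk)^{-2}$, which proves \eqref{eq:worst}.

The upper bound in \eqref{eq:count} follows from theorem \ref{thm:general} and $\log2+\log(1/r)<1$. The lower bound is immediate if $k>T/g$, because $\log(1/r)\ge g$. If $k\le T/g$, it follows from \eqref{eq:worst}.
\end{proof}

\begin{remark}
The loss is caused by the rule for the parameter. With the fixed value $b=(1-\sqrt g)/(1+\sqrt g)$, the characteristic roots of \eqref{eq:rec} at an eigenvalue $t\le r$ have modulus $\sqrt{tb}\le1-\sqrt g$.
\end{remark}

\subsection{Example 2: Equally spaced eigenvalues}
Matrix 2 of \cite{NP} is diagonal, with $\lambda_1=1$ and the remaining eigenvalues equally spaced from $a$ to $r$. Consider this family with $a<r$, with $u$ the vector of ones, and with $m$ large enough for \eqref{eq:local}. As $\nr{e_0}\le\sqrt n\,r^m$, a value $m=\bigo(\log n)$ suffices for fixed $a,r,\eta$.

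Let $k\ge1$ and $k'=k+2m$, and suppose $n-2\ge(k+1)k'$. The components of $z_0$ are $(\lambda_i^{-1}-1)\lambda_i^m$. So \eqref{eq:spread} holds for the $N=\lceil(n-2)/k'\rceil$ largest eigenvalues of $R$, with
\[
\delta=\frac{r-a}{n-2},\qquad s=r\Big(1-\frac1{k'}\Big),\qquad\kappa=\frac{ag(s/r)^m}{\sqrt{n-1}} .
\]
Here $N-\lceil k/2\rceil\ge N/2$ and $(s/r)^{k'}\ge1/4$, and theorem \ref{thm:general} gives
\[
\frac{(r-a)a^2g^2}{480\,(k+2m)^2}\,r^k\le\frac{\nr{d_k}}{\nr{d_0}}\le2r^k .
\]
Thus the exponential rate is that of the power method on a standard test problem too. The dimension required is much larger than the one tested in \cite{NP}.

\section{Splitting the second eigenvalue}\label{sec:split}
The preceding lower bounds apply for a number of steps limited by the dimension. The next one is asymptotic, and applies already for $n=3$.

\begin{theorem}\label{thm:split}
Fix $r\in[1/2,1)$, $0<a\le s_0<r$, $0<\kappa<1$ and $\eta\ge1$. There are $\Delta_0,C>0$, depending only on these numbers, with the following property. Let $0<\Delta\le\Delta_0$, let the eigenvalues of $R$ lie in $[a,s_0]\cup[r-\Delta,r]$, and let $\nr{e_0}\le\Delta_0$. Suppose $z_0$ has nonzero components along unit eigenvectors $\psi,\psi'$ with distinct eigenvalues $t,t'\in[r-\Delta,r]$. Suppose also that either
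\begin{enumerate}
\item[(a)] both components have modulus at least $\kappa\nr{z_0}$, or
\item[(b)] $R$ has no eigenvalue in $[a,s_0]$.
\end{enumerate}
Then, for both methods,
\[
\limsup_{k\to\infty}|\gamma_k+r|\le C\Delta,\qquad
\limsup_{k\to\infty}\left|\frac{\nr{d_{k}}}{\nr{d_{k-1}}}-r\right|\le C\Delta .
\]
\end{theorem}

In particular, let $A=\diag(1,r,r-\Delta)$ with $\Delta>0$ sufficiently small. Case (b) applies to every $u$ with three nonzero components, for all sufficiently large $m$. The superlinear convergence of \cite[Theorem 1]{NP} is thus lost however small the third component is.

\begin{proof}
Constants below depend only on $r,a,s_0,\kappa,\eta$, and do not change when $\Delta_0$ is decreased. Take $\Delta_0<r-s_0$ small enough that \eqref{eq:local} holds. By lemma \ref{lem:reduce}, $E_k=\Delta+|\eps_k|$ is at most $2\Delta_0$ and tends to $\Delta$. We show that a neighborhood of the rotation \eqref{eq:rotate} traps the iteration, and then that the iteration must enter it.

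\emph{Step 1: the rotation is stable.}
Let $Q$ be the spectral projector of $R$ for $[a,s_0]$. For $\lambda\in[a,s_0]$, the polynomial $r\beta^2-\lambda(1+r)\beta+\lambda$ has nonreal roots $\beta(\lambda),\overline\beta(\lambda)$, of modulus $\sqrt{\lambda/r}$. Their imaginary parts are bounded away from zero. Hence
\[
Y_k=\nr{Qw_k-\overline\beta(R)Qw_{k-1}}
\]
is bounded above and below by constant multiples of $\nr{Qw_k}+\nr{Qw_{k-1}}$. Since $\rho_k\le3/g$, \eqref{eq:w} gives
\[
\rho_{k+1}w_{k+1}=r\big((1+\rho_k)w_k-w_{k-1}\big)+\bigo(E_k+Y_k).
\]
Take the component along $w_k$ and the norm of the component orthogonal to $w_k$. With $\omega_k=\rho_ke^{\ii\theta_k}$, the result is
\begin{equation}\label{eq:Phi}
\omega_{k+1}=\Phi(\omega_k)+\bigo(E_k+Y_k),\qquad\Phi(\rho e^{\ii\theta})=r(1+\rho-e^{-\ii\theta}).
\end{equation}

The map $\Phi$ fixes $\omega_*=re^{\ii\theta_*}$. In the coordinates $(\rho,r\theta)$ its derivative there is
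\[
\begin{pmatrix}r\cos\theta_*&\sin2\theta_*\\-r\sin\theta_*&\cos2\theta_*\end{pmatrix}.
\]
The determinant is $r\cos\theta_*\in(0,1)$, and the trace has modulus less than $1+r\cos\theta_*$. So both eigenvalues lie in the open unit disk, and $\Phi$ is a contraction near $\omega_*$ in some norm $|\cdot|_*$ on the real plane.

If $\rho_{k+1}$ is near $r$, then \eqref{eq:w} also gives
\[
Qw_{k+1}=r^{-1}R\big((1+r)Qw_k-Qw_{k-1}\big)+\bigo(E_k'Y_k),
\]
where $E_k'=|\rho_k-r|+|\rho_{k+1}-r|+|\eps_k|$. By the choice of $\beta$, this implies $Y_{k+1}\le(\sqrt{s_0/r}+\bigo(E_k'))Y_k$.

Put $V_k=|\omega_k-\omega_*|_*+C_2Y_k$, with $C_2$ large enough to absorb the term in $Y_k$ in \eqref{eq:Phi}. There are then constants $V_*>0$ and $\chi<1$ such that, for $\Delta_0$ small,
\[
V_k\le V_*\quad\Longrightarrow\quad V_{k+1}\le\chi V_k+CE_k\le V_* .
\]
If $V_k\le V_*$ for some $k\ge1$, it follows that $\limsup V_k=\bigo(\Delta)$. The theorem then follows from lemma \ref{lem:reduce}(iii). We therefore suppose that $V_k>V_*$ for all $k\ge1$, and derive a contradiction.

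\emph{Step 2: avoiding the rotation forces faster decay.}
Suppose $D_{k-1}+D_k+D_{k+1}\le D_*$ for some $k\ge2$ and a small $D_*$. By the definition of $D_j$, both $|\rho_j-r|$ and $\nr{Qw_j}$ are $\bigo(\sqrt{D_*})$ for these three indices. Taking moduli in \eqref{eq:Phi} and using
\[
|\Phi(\omega_k)|^2=r^2\big(\rho_k^2+2(1+\rho_k)(1-\cos\theta_k)\big),
\]
we find $\cos\theta_k=\cos\theta_*+\bigo(\sqrt{D_*}+\Delta_0)$. For a small constant $D_*$ and small $\Delta_0$, this gives $V_k\le V_*$, which was excluded.

Any three consecutive $D_j$ therefore sum to more than $D_*$. The right side of \eqref{eq:energy} is bounded above by a constant, so there is a constant $\chi_1<1$ with
\begin{equation}\label{eq:fast}
S_k\le C\chi_1^{k-i}S_i,\qquad0\le i\le k .
\end{equation}

\emph{Step 3: faster decay forces orthogonality.}
Choose the signs of $\psi,\psi'$ so that $(z_0,\psi)$ and $(z_0,\psi')$ are positive. Put $\bar t=\sqrt{tt'}$ and
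\[
H_j=\frac{(1+b_j)(z_j,\psi)(z_j,\psi')}{b_1\cdots b_j\,\bar t^{\,j}\nr{z_0}^2}.
\]
For $\Delta_0$ small, $r/\bar t\le\chi_1^{-1/2}$. Then \eqref{eq:tele} and \eqref{eq:fast} give $|H_j|\le CS_j(r/\bar t)^j\le C\chi_1^{j/2}$. By \eqref{eq:CD}, $|t-t'|\,|(M_k\psi,\psi')|\le\nr{z_k}\nr{z_{k-1}}$. For odd $k$, divide this by $b_1\cdots b_{k-1}\bar t^{\,k-1}\nr{z_0}^2$ to obtain
\[
|t-t'|\,\Big|\sum_{j<k,\ j\text{ even}}H_j\Big|\le C\chi_1^{k/2}.
\]
Since $t\ne t'$, letting $k\to\infty$ gives
\begin{equation}\label{eq:orth}
\sum_{j\text{ even}}H_j=0 .
\end{equation}

\emph{Step 4: case} (a).
Here $H_0\ge\kappa^2$. Choose a constant $J$ with $\sum_{j>J}|H_j|\le\kappa^2/2$. By \eqref{eq:rec}, $z_j=P_j(R)z_0$ for a polynomial $P_j$ of degree $j$. For $j\le J$ its coefficients are bounded by a constant, because the $b_i$ are. Hence $P_j(t)P_j(t')\ge P_j(t)^2-C\Delta\ge-C\Delta$. For these $j$, lemma \ref{lem:reduce} bounds $b_1\cdots b_j$ below by a positive constant, so $H_j\ge-C\Delta$. The sum in \eqref{eq:orth} is thus at least $\kappa^2/2-CJ\Delta$, which is positive for $\Delta_0$ small. This is a contradiction.

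\emph{Step 5: case} (b).
We show that neither component of $z_k$ ever changes sign. Now $\nr{rR^{-1}-I}=\bigo(\Delta)$. Write \eqref{eq:w} as
\begin{equation}\label{eq:back}
\rho_{k+1}R^{-1}w_{k+1}=(b_k-\eps_k)w_k+(1+\eps_k)(w_k-w_{k-1}),
\end{equation}
and note that $|b_k-\eps_k-\rho_k|\le2\Delta_0\rho_k$ by lemma \ref{lem:reduce}(i). The component of \eqref{eq:back} orthogonal to $w_k$ gives
\[
(1+\eps_k)\sin\theta_k\le\frac{S_{k+1}}{S_k}(\sin\theta_{k+1}+C\Delta).
\]
Iterating, and using \eqref{eq:fast} and the summability of the $\eps_k$,
\[
\sin\theta_k\le C\Delta\sum_{j>k}\frac{S_j}{S_k}\le C\Delta\,\rho_{k+1}.
\]

The inner product of \eqref{eq:back} with $w_k$ is positive, so $\cos\theta_{k+1}\ge-C\Delta$. Also $\cos\theta_1>0$. The angles are therefore near $0$ rather than $\pi$, and $\nr{w_k-w_{k-1}}\le C\Delta\rho_{k+1}$. Taking norms in \eqref{eq:back} now gives
\begin{equation}\label{eq:close}
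|b_k-\eps_k-\rho_{k+1}/r|\le C\Delta\rho_{k+1}.
\end{equation}
With $\bar r=(1+r)/2$ and $\Delta_0$ small, it follows that $\rho_{k+1}\le\bar r\rho_k$, and so $\rho_{k+1}\le r\bar r^{\,k}$.

Let $\alpha_k=(w_k,\psi)$. The $\psi$-component of \eqref{eq:back} is
\[
(1+\eps_k)(\alpha_k-\alpha_{k-1})=\frac{\rho_{k+1}}{t}(\alpha_{k+1}-\alpha_k)+\Big(\frac{\rho_{k+1}}{t}-b_k+\eps_k\Big)\alpha_k .
\]
By \eqref{eq:close}, for $\Delta_0$ small and all $k\ge1$,
\[
|\alpha_k-\alpha_{k-1}|\le\sqrt{\bar r}\,|\alpha_{k+1}-\alpha_k|+C\Delta\,\bar r^{\,k}|\alpha_k| .
\]
The total variation $\sum_{k\ge1}|\alpha_k-\alpha_{k-1}|$ is finite, by the bound on $\nr{w_k-w_{k-1}}$. Summing the last inequality shows that it is at most $C\Delta\sup_k|\alpha_k|\le\frac12\sup_k|\alpha_k|$. Since $\alpha_0>0$, every $\alpha_k$ is positive. The same argument applies to $\psi'$. Hence every $H_j$ is positive, contradicting \eqref{eq:orth}.
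\end{proof}

\section{Conclusion}\label{sec:conc}
When many eigencomponents are present, the product of two consecutive residual norms in the recurrence \eqref{eq:rec} is bounded below in terms of the product of the momentum parameters. For the residual-ratio rule the latter product telescopes, and what remains is the rate of the power method. This determines to leading order the worst-case cost of both methods of \cite{NP}, for small gaps and near the dominant eigenvector. A sufficiently close pair of subdominant eigenvalues has nearly the same asymptotic effect in dimension three.

These results do not conflict with the savings observed in \cite{NP}. In particular, they say nothing about the early phase in which \eqref{eq:local} fails, which is when the augmentation is designed to act. They do rule out extending the superlinear estimate to general initial vectors, and they rule out a local bound $C\rho^k$ on the relative residual with $\rho<r$ and $C$ independent of the dimension. Remark \ref{rem:power} suggests the squared residual ratio as a candidate for such a bound, but we have not analyzed that choice here.

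\begin{thebibliography}{99}
\bibitem{APZ} C. Austin, S. Pollock and Y. Zhu, \emph{Dynamically accelerating the power iteration with momentum}, Numer. Linear Algebra Appl. 31 (2024), e2584.

\bibitem{BP} M. Baker and S. Pollock, \emph{Applying acceleration to Krylov subspace eigenvalue solvers}, arXiv:2603.20590, 2026.

\bibitem{BMP} A. Barletta, N. Marshall and S. Pollock, \emph{Momentum accelerated power iterations and the restarted Lanczos method}, arXiv:2511.05364, 2025.

\bibitem{Carmona} R. Carmona, \emph{One-dimensional Schr\"odinger operators with random or deterministic potentials: new spectral types}, J. Funct. Anal. 51 (1983), 229--258.

\bibitem{DHMRX} C. De Sa, B. He, I. Mitliagkas, C. R\'e and P. Xu, \emph{Accelerated stochastic power iteration}, Proc. AISTATS, 2018.

\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut, \emph{Provable non-accelerations of the heavy-ball method}, arXiv:2307.11291, 2023.

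\bibitem{MYD} D. Mitchell, N. Ye and H. De Sterck, \emph{Nesterov acceleration of alternating least squares for canonical tensor decomposition: momentum step size selection and restart mechanisms}, Numer. Linear Algebra Appl. 27 (2020); arXiv:1810.05846.

\bibitem{MV} H. L. Montgomery and R. C. Vaughan, \emph{Hilbert's inequality}, J. London Math. Soc. (2) 8 (1974), 73--82.

\bibitem{NFFP} N. C. Nguyen, P. Fernandez, R. M. Freund and J. Peraire, \emph{Accelerated residual methods for the iterative solution of systems of equations}, SIAM J. Sci. Comput. 40 (2018), A3157--A3179.

\bibitem{NP} N. Nigam and S. Pollock, \emph{A simple extrapolation method for clustered eigenvalues}, Numer. Algorithms 89 (2022), 115--143; arXiv:2006.10164.

\bibitem{OC} B. O'Donoghue and E. Cand\`es, \emph{Adaptive restart for accelerated gradient schemes}, Found. Comput. Math. 15 (2015), 715--732.

\bibitem{PS} S. Pollock and L. R. Scott, \emph{Extrapolating the Arnoldi algorithm to improve eigenvector convergence}, Int. J. Numer. Anal. Model. 18 (2021), 712--721.

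\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht, \emph{Tight query complexity lower bounds for PCA via finite sample deformed Wigner law}, Proc. STOC, 2018.

\bibitem{Simon} B. Simon, \emph{The Christoffel--Darboux kernel}, Proc. Sympos. Pure Math. 79 (2008), 295--335.
\end{thebibliography}
\end{document}
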